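# Sharp Constants for Worst-Case Regret in Multi-Fidelity Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the worst-case regret of the multi-fidelity multi-armed bandit (MF-MAB) when the number of arms $K$ is large. Wang, Wu, Chen and Lui (2023) introduced a regret $R$ for this model and placed its minimax value between $\Omega(K^{1/3}\Lambda^{2/3})$ and $O(K^{1/3}\Lambda^{2/3}\log^{1/3}\Lambda)$, where $\Lambda$ is the budget. We show how far these bounds can be improved. Let the lowest fidelity cost $1$ and the highest $1+c$. Then (a) the minimax regret is asymptotically between $2/3$ and $0.686$ times $(cK)^{1/3}\Lambda^{2/3}$; (b) the constant $2/3$ is exact on instances with one good arm, but strictly too small in general; and (c) the worst-case values of $R$ and of the earlier cost-weighted regret $R'$ trade off along the asymptotically exact curve $R\cdot R'^2=\frac{4}{27e}cK\Lambda^2$. We also extend (a) and (c) to error bounds that shrink with the budget, where intermediate fidelities become useful.

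## 1 Introduction

In the stochastic multi-armed bandit [9], a learner pulls one of $K$ arms in each round and competes with the arm of largest mean. The multi-fidelity model of Kandasamy et al. [8] adds a second choice. Each pull is made at one of $M$ fidelities, and cheaper fidelities may return biased observations.

Two regrets have been proposed for this model. In the regret $R'$ of [8], the reward of a pull is proportional to its cost. In the regret $R$ of Wang et al. [16], paying more improves the observation but not the reward. Wang et al. determined the worst-case order of $R$ up to a logarithm, using an algorithm that explores at the highest fidelity and exploits at the lowest. This leaves open the leading constant, the value of the intermediate fidelities, and how well one algorithm can serve both regrets.

### 1.1 Contributions

In Section 3, we determine the trade-off between the two regrets up to a factor $1+o(1)$. The answer is an explicit one-dimensional maximization involving the costs and the error bounds. The lower bound holds for every adaptive algorithm. It is attained by a procedure that screens arms with one-sided sequential tests at no more than two fidelities.

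In Section 4, we determine the minimax value of $R$ within a factor $\frac14+e^{-1/4}<1.029$. We also solve the problem exactly on instances with one good arm among identical bad ones, which are the usual source of minimax lower bounds. We then prove that these instances are not the hardest. The exact minimax constant remains open inside the $2.9\%$ interval.

### 1.2 Related Works

Wang et al. [16] also studied best arm identification, whose high-confidence cost was later settled by Poiani et al. [11]. Recent regret bounds for improving proxies [10] concern a cost-weighted regret. We know of no improvement to the worst-case bounds of [16].

The regret $R$ is related to bandits with paid observations, where the exponent $2/3$ appears in Seldin et al. [13] and Tucker et al. [14]. Efroni et al. [4] give the order of the trade-off between regret and a budget of reward queries. Harding and Kandasamy [6] study identification with a sampling cost. These works have no biased fidelities and concern rates rather than leading constants. Removing the logarithm from the upper bound of [16] is by itself routine, since one can explore with MOSS [2] and then commit. Adusumilli [1] solves the minimax costly-sampling problem exactly for two arms in the diffusion limit.

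Our algorithm uses successive elimination [5] and Wald's sequential test [15]. Searching for one good source by sequential tests is classical when the two possible means are known [12, 3]. Keeping a random subset as a fallback, and sampling only a few survivors accurately, follows Hassidim et al. [7]. They study the leading constant of PAC identification with many arms, with a lower bound restricted to elimination algorithms. Here the gap is unknown, so a single test must control the loss at every gap.

## 2 Model

There are $K$ arms and $M\ge2$ fidelities, with known costs $1=\lambda^{(1)}<\lambda^{(2)}\le\dots\le\lambda^{(M)}$. Setting $\lambda^{(1)}=1$ only fixes the unit of budget. Write $c_m=\lambda^{(m)}-1$ and $c=c_M$.

Pulling arm $k$ at fidelity $m$ returns an independent observation in $[0,1]$ with unknown mean $\mu_k^{(m)}$. The true mean is $\mu_k=\mu_k^{(M)}$. We have $|\mu_k^{(m)}-\mu_k|\le\zeta^{(m)}$ for known error bounds, with $\zeta^{(M)}=0$. Let $*$ denote an optimal arm, and call $\mu_*-\mu_k$ the gap of arm $k$. We allow ties. Forbidding them changes none of our results, because expected regrets are continuous in Bernoulli means.

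An algorithm, possibly randomized, pulls $(k_t,m_t)$ until its next pull would exceed the known budget $\Lambda$. Let $N$ be the number of pulls. The regrets of [16] and [8] are, respectively,

$$R=\Lambda\mu_*-\sum_{t\le N}\mu_{k_t},\qquad R'=\Lambda\mu_*-\sum_{t\le N}\lambda^{(m_t)}\mu_{k_t}.$$

We call their difference $F=R-R'=\sum_{t\le N}c_{m_t}\mu_{k_t}$ the *fee*. All three quantities are nonnegative. For a given algorithm, $\bar R$, $\bar R'$ and $\bar F$ denote the suprema of their expectations over all instances.

Our results are expressed through the *information rate*

$$I(\Delta)=\max_{2\le m\le M}I_m(\Delta),\qquad I_m(\Delta)=\kappa_m\big(\Delta-2\zeta^{(m)}\big)_+^2,\qquad \kappa_m=\frac{27}{8c_m}.$$

The function $I$ is convex, and

$$\kappa_M\Delta^2\le I(\Delta)\le\kappa_2\Delta^2. \tag{1}$$

Asymptotic statements refer to any sequence of problems in which $M$ and the costs are fixed, while $K$, $\Lambda$ and the error bounds vary. Each section specifies a scale $\varepsilon$ and makes the following assumption.

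**Assumption 2.1.** We have $K\to\infty$, $\ \log^7\Lambda\le\varepsilon^{-2}\le\Lambda/(K\log^7\Lambda)$, and $\zeta^{(1)}=\Omega(\varepsilon)$.

The last condition excludes the case in which the lowest fidelity is already accurate at scale $\varepsilon$. The budget may grow arbitrarily faster than $K$.

We say that the error bounds are *fixed* if $\zeta^{(1)},\dots,\zeta^{(M-1)}$ are positive constants. In that case $I(\Delta)=27\Delta^2/(8c)$ for small $\Delta$.

## 3 Trade-off Between the Two Regrets

In this section, we minimize $R'$ subject to an allowance $B$ on the fee. Assumption 2.1 is in force with $\varepsilon=\sqrt{K/B}$. Define

$$\Phi(B)=\max_{0\le\Delta\le2\zeta^{(1)}}\Delta\,\exp\!\big(-B\,I(\Delta)/K\big),$$

and let $\Delta_0$ be the maximizer. By (1), both $\Phi(B)$ and $\Delta_0$ are $\Theta(\varepsilon)$.

### 3.1 Lower Bound

The following theorem is proved in Appendix A.2.

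**Theorem 3.1 (Trade-off lower bound).** *Every algorithm with $\bar F\le(1+o(1))B$ has $\bar R'\ge(1-o(1))\Lambda\Phi(B)$.*

**Remark 3.2 (The constant $27/8$).** At fidelity $m$, bias can shrink a gap $\Delta$ to $d=(\Delta-2\zeta^{(m)})_+$. Near mean $\mu$, a Bernoulli observation then carries information about $d^2/(2\mu(1-\mu))$ for a fee of $c_m\mu$. Information per unit fee is smallest where $\mu^2(1-\mu)$ takes its maximum value $4/27$. The hard instances therefore have means near $2/3$.

### 3.2 Algorithm Design

The algorithm estimates a baseline from a few arms and tests every arm against it. One round of tests is called a *sweep*. A sweep has a fidelity $m\ge2$, a slope $\theta$, and a nominal fee $b$.

Put $\eta=1/\log K$ and $n=\lceil\varepsilon^{-2}\log^4K\rceil$. Each observation $X$ is replaced by a Bernoulli$(X)$ draw, which preserves its mean. Every step and every sweep uses fresh observations.

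> **Algorithm 1 (Screening framework).** The inputs are $\varepsilon$, a list of sweeps, and a stopping rule.
>
> 1. **Prune.** Initially all arms are active. For $i=1,\dots,\lceil\eta\varepsilon^{-2}\rceil$, pull every active arm at fidelity $M$. Deactivate those whose empirical mean is more than $2r_i$ below the largest active one, where $r_i=\sqrt{2\log\Lambda/i}$.
> 2. **Set baselines.** Pull every active arm $n$ times at fidelity $1$. Let $\mathcal B$ contain the empirically best one, together with $\lceil\sqrt K\rceil$ independent uniform draws from the active arms. For each $m\ge2$, pull each arm of $\mathcal B$ $n$ times at fidelity $m$, and let $p_m$ be the largest empirical mean.
> 3. **Sweep.** Run the listed sweeps in order, checking the stopping rule after each. In sweep $(m,\theta,b)$, set
> $$w=p_m(1-p_m)+\eta,\qquad a=2\kappa_m\theta wb/K.$$
> Pull each active arm at fidelity $m$ until its walk $\sum_i(X_i-p_m-\theta)$ falls to $-a$ or below, or until $n$ pulls are made. *Flag* the arm if the walk stayed above $-a$.
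> 4. **Commit.** The *candidates* are the arms of $\mathcal B$ and the flagged arms. Pull each candidate $n$ times at fidelity $M$. Play the empirically best one at fidelity $1$ for the remaining budget.

We now choose the sweeps. Since $\Delta_0$ maximizes the concave function $\log\Delta-BI(\Delta)/K$, there is a subgradient $g$ of $I$ at $\Delta_0$ with

$$\big(1/\Delta_0-Bg/K\big)(\Delta-\Delta_0)\le0\qquad\text{for all }\Delta\in(0,2\zeta^{(1)}]. \tag{2}$$

Because $I$ is a maximum of differentiable convex functions, we can write $g=\alpha I_m'(\Delta_0)+(1-\alpha)I_{m'}'(\Delta_0)$. Here $\alpha\in[0,1]$, and $m,m'$ are fidelities, possibly equal, that attain $I(\Delta_0)$. We run both of the sweeps

$$\big(m,\ \Delta_0/2-\zeta^{(m)},\ (\alpha+\eta)B\big),\qquad\big(m',\ \Delta_0/2-\zeta^{(m')},\ (1-\alpha+\eta)B\big). \tag{3}$$

### 3.3 Upper Bound Analysis

The following theorem is proved in Appendix B.2.

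**Theorem 3.3 (Trade-off upper bound).** *Algorithm 1 with the sweeps (3) has $\bar F\le(1+o(1))B$ and $\bar R'\le(1+o(1))\Lambda\Phi(B)$.*

**Remark 3.4 (Exact frontier of the two regrets).** Since $F\le R$, Theorem 3.1 applies to every algorithm with $\bar R\le(1+o(1))B$. If $B/(K^{1/3}\Lambda^{2/3})\to\infty$, then $\Lambda\Phi(B)=o(B)$, so the algorithm of Theorem 3.3 meets this constraint. In that range, $(B,\Lambda\Phi(B))$ is thus the Pareto frontier of $(\bar R,\bar R')$. For fixed error bounds, $\Phi(B)=\sqrt{4cK/(27eB)}$ eventually, and the frontier is

$$\bar R\cdot(\bar R')^2=(1+o(1))\,\frac{4}{27e}\,cK\Lambda^2 .$$

Theorem 3.1 also shows that every rate-optimal algorithm for $R$ has $\bar R'=\Omega(K^{1/3}\Lambda^{2/3})$. In contrast, MOSS at fidelity $M$ has $\bar R'=O(\sqrt{K\Lambda})$.

**Remark 3.5 (When an intermediate fidelity helps).** Let $\zeta^{(1)}$ be constant. With only the lowest and highest fidelities, the unique maximizer is $\Delta_B=\sqrt{4cK/(27B)}$. Adding fidelity $m$ therefore lowers $\Phi(B)$ exactly when $I_m(\Delta_B)>I_M(\Delta_B)$, that is, when

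$$2\zeta^{(m)}<\big(1-\sqrt{c_m/c}\,\big)\Delta_B .$$

## 4 Regret Minimization

In this section, we minimize $R$ alone. Assumption 2.1 is in force with $\varepsilon=(K/\Lambda)^{1/3}$, so its middle condition amounts to $K\le\Lambda/\log^{21}\Lambda$. Let $\Delta_\star$ be the unique positive solution of

$$\Lambda\,\Delta_\star\,I(\Delta_\star)=K,$$

and let $D=\min\{\Delta_\star,2\zeta^{(1)}\}$. Both are $\Theta(\varepsilon)$. For fixed error bounds, eventually $\Lambda D=\frac23(cK)^{1/3}\Lambda^{2/3}$.

### 4.1 Regret Bounds

Call an instance a *one-good-arm instance* if all arms other than a unique optimal arm have the same vector of means. The next three theorems are proved in Appendices A.3, B.3 and A.4, respectively.

**Theorem 4.1 (Regret lower bound).** *Every algorithm has $\mathbb E R\ge(1-o(1))\Lambda D$ on some one-good-arm instance.*

**Theorem 4.2 (Regret upper bound).** *There is an algorithm with*

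$$\bar R\le\big(\tfrac14+e^{-1/4}+o(1)\big)\Lambda D .$$

*There is also an algorithm with $\mathbb E R\le(1+o(1))\Lambda D$ uniformly over one-good-arm instances.*

**Theorem 4.3 (One good arm is not the worst case).** *For fixed error bounds, eventually every algorithm has $\bar R\ge(1+10^{-7})\Lambda D$.*

We have not optimized the margin $10^{-7}$. Table 1 summarizes the results.

**Table 1.** Minimax regret for fixed error bounds, in units of $(cK)^{1/3}\Lambda^{2/3}$.

| | Wang et al. [16] | This paper, as $K\to\infty$ |
|---|---|---|
| Lower bound | $\Omega(1)$ | strictly above $2/3$ |
| Upper bound | $O(\log^{1/3}\Lambda)$ | $0.686$ |
| One-good-arm instances | not treated separately | exactly $2/3$ |

**Remark 4.4 (Why the algorithm stops early).** For fixed error bounds, minimizing $B+\Lambda\Phi(B)$ gives the constant $e^{-1/3}>0.716$. By Theorem 3.1, bounding $\bar F$ and $\bar R'$ separately cannot do better. Theorem 4.2 improves on this by ending the sweeps once an arm is flagged, subject to a minimum amount of exploration. The proof of Theorem 4.3 shows why such a minimum is needed. Many good arms can trigger an early stop and so hide a much better arm.

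## 5 Future Directions

The main open question is the exact minimax constant. Theorem 4.3 shows that a matching lower bound must go beyond one-good-arm instances. Our results are also asymptotic in $K$, and the error terms in the upper bounds decay slowly. Bounds that are accurate for moderate $K$, or for cost ratios that grow with $K$, would be useful.

## References

[1] K. Adusumilli. How to sample and when to stop sampling: the generalized Wald problem and minimax policies. arXiv:2210.15841.

[2] J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.

[3] K. Chandrasekaran and R. Karp. Finding a most biased coin with fewest flips. COLT, 2014.

[4] Y. Efroni, N. Merlis, A. Saha and S. Mannor. Confidence-budget matching for sequential budgeted learning. ICML, 2021.

[5] E. Even-Dar, S. Mannor and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. JMLR, 2006.

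[6] M. O. Harding and K. Kandasamy. Balancing performance and costs in best arm identification. arXiv:2505.20583.

[7] A. Hassidim, R. Kupfer and Y. Singer. An optimal elimination algorithm for learning a best arm. arXiv:2006.11647.

[8] K. Kandasamy, G. Dasarathy, J. Schneider and B. Póczos. The multi-fidelity multi-armed bandit. NeurIPS, 2016.

[9] T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. Advances in Applied Mathematics, 1985.

[10] M. Lu, H. Hong, H. Wang and Y. Lin. Beyond static bias: adaptive multi-fidelity bandits with improving proxies. arXiv:2605.08558.

[11] R. Poiani, R. Degenne, E. Kaufmann, A. M. Metelli and M. Restelli. Optimal multi-fidelity best-arm identification. arXiv:2406.03033.

[12] E. C. Posner and H. Rumsey. Continuous sequential decision in the presence of a finite number of hypotheses. IEEE Transactions on Information Theory, 1966.

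[13] Y. Seldin, P. Bartlett, K. Crammer and Y. Abbasi-Yadkori. Prediction with limited advice and multiarmed bandits with paid observations. ICML, 2014.

[14] A. D. Tucker, C. Biddulph, C. Wang and T. Joachims. Bandits with costly reward observations. UAI, 2023.

[15] A. Wald. *Sequential Analysis*. Wiley, 1947.

[16] X. Wang, Q. Wu, W. Chen and J. C. S. Lui. Multi-fidelity multi-armed bandits revisited. arXiv:2306.07761.

# Supplementary Materials

## A Proofs of the Lower Bounds

### A.1 Planting an Arm

Fix an algorithm and a number $\Delta=\Theta(\varepsilon)$ with $\Delta\le2\zeta^{(1)}$. All observations in this appendix are Bernoulli.

To *raise* an arm by $\Delta$ is to add $d_m=(\Delta-2\zeta^{(m)})_+$ to its mean at each fidelity $m$. Note that $d_1=0$. A *plain* arm has means $\frac23+\min\{\zeta^{(m)},\Delta/2\}$. A raised plain arm then has means $\frac23+\Delta-\min\{\zeta^{(m)},\Delta/2\}$. Both satisfy the error bounds, and their true means are $\frac23$ and $\frac23+\Delta$. Let $\mathbb P_0$ be the law of the run when all arms are plain.

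Let $\mathcal F_t$ be generated by the first $t$ observations, the algorithm's random seed, and an independent uniform variable $U\in(0,1]$. Then $N$ is a bounded stopping time. Define

$$\hat k=k_{\lceil UN\rceil},\qquad \sigma_t=\frac{I(\Delta)}{K}\cdot\frac23\sum_{i\le t}c_{m_i},\qquad\sigma=\sigma_N .$$

For a constant $C$, the event $\sigma\le C$ implies $\sum_{t\le N}c_{m_t}=O(K\varepsilon^{-2})=o(\Lambda)$, and hence $N=(1-o(1))\Lambda$. Also, $R'\ge\sum_{t\le N}(\mu_*-\mu_{k_t})$. So on every instance whose true means are at least $2/3$,

$$F\ge\frac{K\sigma}{I(\Delta)},\qquad \mathbb E R'\ge(1-o(1))\,\Lambda\,\mathbb E\big[\mu_*-\mu_{\hat k};\ \sigma\le C\big]. \tag{4}$$

Here $\mathbb E[X;A]$ means $\mathbb E[X\mathbf 1_A]$.

**Lemma A.1.** *Fix a constant $C$. Let $\mathbb P$ be the law under an instance whose means all lie in $[\frac23,\frac23+C\Delta]$, and let $\mathcal J$ be a set of at least $K-C$ arms. Let $\mathbb Q$ be the joint law of a uniform $J\in\mathcal J$ and of the run with arm $J$ raised by $\Delta$. For every stopping time $\tau\le N$, every $A\in\mathcal F_\tau$ contained in $\{\sigma_\tau\le C\}$, and every $\mathcal F_\tau$-measurable arm $k$,*

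$$\mathbb Q(A,\ k\ne J)\ge\mathbb E_{\mathbb P}\big[e^{-\sigma_\tau};A\big]-o(1).$$

*The error is uniform over the algorithm, the instance, $\mathcal J$, $\tau$, $A$ and $k$.*

*Proof.* Let $\ell_j(t)$ be the log-likelihood ratio, after $t$ pulls, of the instance with arm $j$ raised against $\mathbb P$. A pull of arm $j$ at fidelity $m$ changes only $\ell_j$. Under $\mathbb P$, the change has mean $-(1+o(1))\frac94d_m^2$ and variance $O(d_m^2)$. By the definition of $I$, we have $\frac94d_m^2\le\frac23c_mI(\Delta)$ for every $m$. Therefore

$$\sum_{j\in\mathcal J}\ell_j(t)\ge Z_t-(1+o(1))K\sigma_t,$$

where $Z$ is a martingale with predictable quadratic variation $O(K\sigma_t)$.

The increments of $\sigma_t$ are $o(1)$. Stop $Z$ when $\sigma_t$ first exceeds $C$ and apply Kolmogorov's maximal inequality. With probability $1-O(K^{-1/3})$, we get $Z_t\ge-K^{2/3}$ whenever $\sigma_t\le C$. Each $e^{\ell_j}$ is a nonnegative martingale of mean one. By Ville's inequality, with probability at least $1-1/K$ we also have $\ell_j(t)\le2\log K$ for all $j$ and $t$.

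On the intersection of these two events with $A$,

$$\sum_{j\in\mathcal J\setminus\{k\}}\ell_j(\tau)\ge-K\sigma_\tau-o(K).$$

The inequality of arithmetic and geometric means then gives

$$\frac1{|\mathcal J|}\sum_{j\in\mathcal J\setminus\{k\}}e^{\ell_j(\tau)}\ge e^{-\sigma_\tau}-o(1).$$

By change of measure, the $\mathbb P$-integral of the left side over $A$ equals $\mathbb Q(A,\,k\ne J)$. ∎

Below, $\mathbb Q$ denotes the mixture obtained from $\mathbb P_0$ with $\mathcal J$ the set of all arms.

### A.2 Proof of Theorem 3.1

Take $\Delta=\Delta_0$. The fee constraint and (4) give $\mathbb E_0\sigma\le(1+o(1))BI(\Delta_0)/K=O(1)$. By Lemma A.1 and Jensen's inequality,

$$\mathbb Q(\sigma\le C,\ \hat k\ne J)\ge\mathbb E_0e^{-\sigma}-e^{-C}-o(1)\ge e^{-BI(\Delta_0)/K}-e^{-C}-o(1).$$

By (4), $\mathbb E_{\mathbb Q}R'$ is at least $(1-o(1))\Lambda\Delta_0$ times this probability. Since $C$ is arbitrary, the theorem follows. ∎

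### A.3 Proof of Theorem 4.1

Take $\Delta=D$, so that $K/I(D)\ge\Lambda D$. For $s\in[0,C]$, define

$$u(s)=\mathbb Q(\sigma>s)-e^{-s}\,\mathbb P_0(\sigma>s),\qquad z(s)=\mathbb Q(\sigma\le s,\ \hat k\ne J)-\mathbb E_0[e^{-\sigma};\sigma\le s].$$

Uniformly in $s$,

$$u(s)\ge-o(1),\qquad z(s)\ge-o(1),\qquad z(C)\ge z(s)-o(1). \tag{5}$$

For the first inequality, let $\tau$ be the first time that $\sigma_t>s$, or $N$ if there is none. Apply Lemma A.1 with constant $C+1$ and $A=\{\sigma_\tau>s\}$, noting that $\sigma_\tau\le s+o(1)$. For the other two, apply it at time $N$ to the events $\{\sigma\le s\}$ and $\{s<\sigma\le C\}$.

Next, observe that

$$\int_0^Ce^{-s}\,\mathbb P_0(\sigma>s)\,ds+\mathbb E_0[e^{-\sigma};\sigma\le C]=1-e^{-C}\,\mathbb P_0(\sigma>C).$$

Together with (4) and $R=F+R'$, this gives

$$\begin{aligned}\frac{\mathbb E_{\mathbb Q}R}{\Lambda D}&\ge\int_0^C\mathbb Q(\sigma>s)\,ds+\mathbb Q(\sigma\le C,\ \hat k\ne J)-o(1)\\&\ge1-e^{-C}+\int_0^Cu(s)\,ds+z(C)-o(1).\end{aligned} \tag{6}$$

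By (5), the right side is at least $1-e^{-C}-o(1)$. The constant $C$ is arbitrary, and $\mathbb Q$ is a mixture of one-good-arm instances. ∎

### A.4 Proof of Theorem 4.3

Keep the notation of Appendix A.3. Suppose that $\bar R\le(1+10^{-7})\Lambda D$ along a subsequence. All numerical inequalities below hold sufficiently far along it.

The error bounds are fixed, so raising a plain arm by $D$ or $21D$ changes only its true mean and gives a valid instance. Also, $I(21D)=441\,I(D)$. Lemma A.1 therefore applies to a raise by $21D$, with $441\sigma$ in place of $\sigma$.

**Step 1. With one good arm, the algorithm sometimes finds it and stops early.** Take $C=20$. By (6),

$$\int_0^Cu(s)\,ds+z(C)\le1.03\cdot10^{-7}.$$

By (5) and averaging, some $s\in[\frac1{2000},\frac1{1000}]$ satisfies $u(s)+z(s)\le2.1\cdot10^{-4}$. Fix this $s$ and put $q=\mathbb P_0(\sigma>s)$.

Raise one uniformly chosen arm of the all-plain instance by $21D$. Lemma A.1 and (4) give

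$$\bar R/(\Lambda D)\ge21e^{-0.441}(1-q)-o(1),$$

which forces $q\ge0.92$. By the definitions of $u$ and $z$,

$$\begin{aligned}\mathbb Q(\sigma\le s,\ \hat k=J)&\ge1-e^{-s}q-(1-q)-u(s)-z(s)\\&\ge0.92\,\big(1-e^{-1/2000}\big)-2.1\cdot10^{-4}\ \ge\ 2.4\cdot10^{-4}.\end{aligned}$$

**Step 2. Many good arms hide a better one.** Choose distinct arms $J_1,\dots,J_{1001}$ uniformly at random. Raise the first $1000$ by $D$ and the last by $21D$.

Condition on $J_1$ and raise the other arms one at a time. At each stage, apply Lemma A.1 to the event $\{\sigma\le s,\ \hat k=J_1\}$, with $\mathcal J$ the remaining plain arms. By Step 1, the final probability of this event is at least

$$2.4\cdot10^{-4}\,e^{-(999+441)s}-o(1)\ge2.4\cdot10^{-4}\,e^{-1.44}-o(1).$$

By exchangeability, the same bound holds for each of $J_1,\dots,J_{1000}$. These $1000$ events are disjoint, and on each of them $\hat k$ has gap $20D$. By (4),

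$$\bar R/(\Lambda D)\ge20\cdot1000\cdot2.4\cdot10^{-4}\,e^{-1.44}-o(1)>1.1,$$

which is a contradiction. ∎

## B Proofs of the Upper Bounds

### B.1 Guarantees of the Screening Framework

Call a nonempty list of $O(\log K)$ sweeps *admissible* if every sweep $(m,\theta,b)$ in it has

$$\zeta^{(m)}=O(\varepsilon),\qquad\theta=\Theta(\varepsilon),\qquad b=\Omega(\eta K\varepsilon^{-2}),\qquad b=O(K\varepsilon^{-2}).$$

The barriers then satisfy $a=O(1/\varepsilon)$ and $a=\Omega(\eta^2/\varepsilon)$. In particular, $a\to\infty$.

Suppose that $\Delta=\Theta(\varepsilon)$ and $I_m(\Delta)=I(\Delta)$. Then (1) gives $\Delta/2-\zeta^{(m)}=\Theta(\varepsilon)$. Hence the lists in (3) and in Appendix B.3 are admissible.

Draw all potential observations in advance, including those of sweeps that are not run. Let $\mathcal G$ be generated by Steps 1 and 2 and by the sweep observations of all arms other than $*$. Define

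$$x_m=\mu_*^{(m)}-p_m,\qquad y=\min_{k\in\mathcal B}(\mu_*-\mu_k),$$

and let $\Gamma\le y$ be the smallest gap of a candidate.

**Lemma B.1.** *For an admissible list, there is an event $\mathcal E\in\mathcal G$, of probability at least $1-1/K$ for large $K$, such that the following hold uniformly over instances.*

*(a) $\mathbb EF\le(1+o(1))\,\mathbb E[b_{\rm tot}]+o(K\varepsilon^{-2})$, where $b_{\rm tot}$ is the total nominal fee of the sweeps run.*

*(b) $\mathbb ER'\le\Lambda\,\mathbb E[\Gamma;\mathcal E]+o(\Lambda\varepsilon)$.*

*(c) On $\mathcal E$ and given $\mathcal G$, the listed sweeps flag arm $*$ independently. Sweep $(m,\theta,b)$ misses it with probability at most*

$$\exp\big(-4\kappa_m\theta(x_m-\theta)_+\,b/K\big).$$

*(d) On $\mathcal E$, we have $y\le2\zeta^{(1)}+2\eta\varepsilon$. For every $m\ge2$, we have $y\le x_m+2\zeta^{(m)}+\eta\varepsilon$ and $p_m\ge\max_{k\in\mathcal B}\mu_k^{(m)}-\eta\varepsilon$. Every arm $k\ne*$ flagged by a sweep $(m,\theta,b)$ has $\mu_k^{(m)}>p_m+\theta-\eta\varepsilon$, and hence gap at most $x_m-\theta+2\zeta^{(m)}+\eta\varepsilon$.*

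*Proof.* Before its final exploitation, the algorithm makes $O(Kn\log K)=o(\Lambda)$ pulls, so the budget suffices.

**Step 1. Pruning.** By Hoeffding's inequality, all pruning estimates are within $r_i$ of their means, except with probability $2\Lambda^{-3}$. This exception contributes $o(1)$ to $\mathbb ER'$ and $\mathbb EF$, so we may assume that pruning succeeds.

Arm $*$ then stays active, and every arm surviving round $i$ has gap at most $4r_i$. Thus pruning contributes $O(K\varepsilon^{-1}\log\Lambda)$ to $R'$ and $o(K\varepsilon^{-2})$ to $F$. All remaining arms have gap $O(\varepsilon\log\Lambda)$. The whole of exploration therefore contributes $O(K\varepsilon^{-1}\log^6\Lambda)=o(\Lambda\varepsilon)$ to $R'$.

**Step 2. The good event.** Let $\xi$ be the largest error of an empirical mean computed while setting the baselines. Hoeffding's inequality gives

$$\mathbb E\xi=O\big(\sqrt{\log K/n}\big)=o(\varepsilon),\qquad \mathbb P(\xi>\eta\varepsilon)\le2MKe^{-2\log^2K}.$$

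Comparing arm $*$ with the empirical winners at fidelities $1$ and $m$ gives

$$y\le2\zeta^{(1)}+2\xi,\qquad y\le x_m+2\zeta^{(m)}+\xi. \tag{7}$$

Call an active arm *high at $m$* if $\mu_k^{(m)}>p_m+\eta\varepsilon$. Suppose that $\xi\le\eta\varepsilon$ and that more than $K^{3/4}$ arms are high at $m$. Then $\mathcal B$ missed the top $\lceil K^{3/4}\rceil$ active arms at that fidelity, which has probability at most $e^{-K^{1/4}}$.

Let $\mathcal E_1$ be the event that pruning succeeds, $\xi\le\eta\varepsilon$, and at most $K^{3/4}$ arms are high at each $m\ge2$. On $\mathcal E_1$, every listed fidelity satisfies

$$|x_m|+|\mu_*-p_m|=O(\varepsilon\log\Lambda). \tag{8}$$

Now consider an arm with $\mu_k^{(m)}\le p_m+\theta-\eta\varepsilon$. To be flagged, its walk must exceed $-a$ at time $n$. Since $a=o(n\eta\varepsilon)$, this has probability at most

$$\exp\big(-2(n\eta\varepsilon-a)^2/n\big)\le e^{-\log^2K}.$$

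Let $\mathcal E$ be the event that $\mathcal E_1$ holds and that no listed sweep flags such an arm $k\ne*$. Then $\mathcal E\in\mathcal G$, and a union bound gives $\mathbb P(\mathcal E)\ge1-1/K$. Part (d) follows.

**Step 3. The fee.** Condition on the pruning and baseline steps, and assume $\mathcal E_1$. In a sweep, the walk of an arm that is not high has drift at most $-(\theta-\eta\varepsilon)$ and stops above $-a-2$. By Wald's identity, its expected length is at most

$$(a+2)/(\theta-\eta\varepsilon)=(1+o(1))\,a/\theta .$$

The expected fee of all these arms together is at most

$$(1+o(1))\,Kc_m\mu_*\,\frac a\theta=(1+o(1))\,\frac{27}{4}\,\mu_*w\,b\le(1+o(1))\,b,$$

because (8) gives $\mu_*w=\mu_*^2(1-\mu_*)+o(1)\le\frac4{27}+o(1)$. The high arms add $O(K^{3/4}n)=o(b)$. Whether a sweep is run depends only on earlier observations, so we may sum these bounds over the sweeps run.

On $\mathcal E$ there are $O(K^{3/4})$ candidates. The baseline and commit steps then have fee $O(K^{3/4}n)=o(K\varepsilon^{-2})$, since pulls at fidelity $1$ carry no fee. The exceptional events contribute $O(Kn\log K)/K=o(K\varepsilon^{-2})$ in expectation. This proves (a).

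**Step 4. Missing the optimal arm.** Suppose $d=x_m-\theta>0$, since otherwise the bound in (c) is trivial. Let $X$ be an observation of arm $*$ at fidelity $m$, and put

$$\psi(\gamma)=\log\mathbb E\,e^{-\gamma(X-p_m-\theta)} .$$

Then $\psi(0)=0$ and $\psi'(0)=-d$. Moreover, $\psi''(\gamma)$ is the variance of a tilted Bernoulli law whose mean is within $\gamma/4$ of $\mu_*^{(m)}$.

Assume $\mathcal E_1$ and let $0\le\gamma\le2d/w$. By (8) and $w\ge\eta$, the tilted mean is within $O(\varepsilon\log^2\Lambda)=o(\eta)$ of $p_m$. Hence $\psi''\le w$ on this interval, and so $\psi(2d/w)\le0$. By Ville's inequality, the walk reaches $-a$ with probability at most $e^{-2ad/w}$. Substituting the value of $a$ gives (c). Independence holds because the sweeps use fresh observations.

Without assuming $\mathcal E_1$, we still have $\psi''\le1/4$. The same argument then bounds the miss probability by $e^{-8a(x_m-\theta)_+}$.

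**Step 5. The committed arm.** The gap of the committed arm is at most $\Gamma$ plus twice the largest estimation error in the commit step. That error has mean $o(\varepsilon)$.

It remains to bound $\Gamma$ outside $\mathcal E$. The first sweep is always run, and $\Gamma=0$ if it flags arm $*$. By (7) and the last bound of Step 4, whenever pruning succeeds,

$$\mathbb E[\Gamma\mid\mathcal G]\le\big(x_m+2\zeta^{(m)}+\xi\big)e^{-8a(x_m-\theta)_+}\le\theta+2\zeta^{(m)}+\xi+\frac1{8a}=\xi+O(\varepsilon\log^2K).$$

The complement of $\mathcal E$ thus contributes at most $\mathbb E\xi+O(\varepsilon\log^2K)/K=o(\varepsilon)$ to $\mathbb E\Gamma$. Together with Step 1, this proves (b). ∎

### B.2 Proof of Theorem 3.3

The fee bound follows from Lemma B.1(a), since $b_{\rm tot}=(1+2\eta)B$ and $K\varepsilon^{-2}=B$.

On $\mathcal E$, put $y'=y-2\eta\varepsilon$. If $y'\le0$, then $\Gamma\le2\eta\varepsilon$. Otherwise, Lemma B.1(d) gives $y'\in(0,2\zeta^{(1)}]$ and $x_m\ge y'-2\zeta^{(m)}$. With $\theta=\Delta_0/2-\zeta^{(m)}$,

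$$4\kappa_m\theta(x_m-\theta)_+\ge4\kappa_m\theta\,(\theta+y'-\Delta_0)=I(\Delta_0)+I_m'(\Delta_0)(y'-\Delta_0).$$

The same holds for $m'$. The left side is nonnegative, so we may discard the extra $\eta B$ in each nominal fee. By Lemma B.1(c),

$$\mathbb E[\Gamma\mid\mathcal G]\le y'\exp\Big(-\frac BK\big[I(\Delta_0)+g\,(y'-\Delta_0)\big]\Big)+2\eta\varepsilon\le\Phi(B)+2\eta\varepsilon .$$

The last inequality uses $y'\le\Delta_0e^{(y'-\Delta_0)/\Delta_0}$ and (2). Since $\Phi(B)=\Theta(\varepsilon)$, Lemma B.1(b) completes the proof. ∎

### B.3 Proof of Theorem 4.2

First suppose that $2\zeta^{(1)}<\Delta_\star$, and run MOSS at fidelity $1$. For rewards in $[0,1]$, its expected regret over $T$ rounds is $O(\sqrt{KT})$ [2]. Each true gap exceeds the corresponding fidelity-$1$ gap by at most $2\zeta^{(1)}$. Hence $\bar R\le2\zeta^{(1)}\Lambda+O(\sqrt{K\Lambda})=(1+o(1))\Lambda D$. From now on, assume $D=\Delta_\star$.

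**Step 1. The sweeps and the stopping rule.** Choose $m$ with $I_m(D)=I(D)$, and put

$$\theta=D/2-\zeta^{(m)},\qquad\beta=\theta/D\in(0,\tfrac12].$$

For a parameter $s_0\in[0,\min\{\beta,\frac14\}]$, let

$$s_1=s_0+\log\frac{1+\beta}{1+s_0}.$$

Then $s_0\le s_1$ and $0<s_1<1$. Repeat the sweep $(m,\theta,\eta\Lambda D)$. Stop after sweep $i$ if $i\eta\ge s_1$, or if $i\eta\ge s_0$ and some arm has been flagged so far.

Since $K\varepsilon^{-2}=\Lambda\varepsilon$ and $b_{\rm tot}=O(\Lambda\varepsilon)$, Lemma B.1(a) and (b) give

$$\mathbb ER\le\mathbb E\big[b_{\rm tot}+\Lambda\Gamma;\ \mathcal E\big]+o(\Lambda D). \tag{9}$$

**Step 2. Reduction to one variable.** Condition on $\mathcal G$, assume $\mathcal E$, and put $v=(x_m-\theta)_+/\theta$. We have $4\kappa_m\theta^2=I(D)=K/(\Lambda D)$. By Lemma B.1(c), each sweep misses arm $*$ with probability at most $e^{-\eta v}$.

Let $i_0=\max\{1,\lceil s_0/\eta\rceil\}$. Let $i_1$ be the number of sweeps that would be run if arm $*$ were never flagged. This number is $\mathcal G$-measurable, and at most $i_1$ sweeps are run. Put $s=\min\{\eta i_1,s_1\}\in[s_0,s_1]$.

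For $i_0\le i<i_1$, sweep $i+1$ is run only if the first $i$ sweeps all miss arm $*$. Therefore

$$\frac{\mathbb E[b_{\rm tot}\mid\mathcal G]}{\Lambda D}\le\eta i_0+\sum_{i=i_0}^{i_1-1}\eta e^{-v\eta i}\le s_0+2\eta+\int_{s_0}^se^{-vr}\,dr .$$

Next, $\Gamma=0$ unless the first $i_1$ sweeps all miss arm $*$, which has probability at most $e^{-vs}$. In that case, Lemma B.1(d) and $2\zeta^{(m)}=D(1-2\beta)$ give

$$\Gamma\le y\le D\big(1+\beta(v-1)\big)+\eta\varepsilon .$$

If moreover $s<s_1$, then another arm has been flagged. Lemma B.1(d) then improves the bound to $D(1+\beta(v-2))+\eta\varepsilon$.

Define

$$\Psi(s,h)=s_0+\int_{s_0}^se^{-vr}\,dr+he^{-vs}.$$

This function increases in $h$. It is monotone in $s$, because $\partial_s\Psi=(1-hv)e^{-vs}$ has constant sign. Consequently,

$$\frac{\mathbb E[b_{\rm tot}+\Lambda\Gamma\mid\mathcal G]}{\Lambda D}\le\max\{f_1(v),f_0(v)\}+o(1), \tag{10}$$

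where $f_1(v)=\Psi(s_1,1+\beta(v-1))$ and $f_0(v)=\Psi(s_0,1+\beta(v-2))$. When $s=s_1$, the bound holds with $f_1(v)$ alone.

**Step 3. Maximizing $f_1$.** Differentiation gives

$$e^{vs_1}f_1'(v)=-\int_{s_0}^{s_1}re^{v(s_1-r)}\,dr+\beta-s_1\big(1+\beta(v-1)\big),$$

which decreases in $v$. By the choice of $s_1$,

$$f_1'(1)=(1+\beta)e^{-s_1}-(1+s_0)e^{-s_0}=0 .$$

Thus $f_1(v)\le f_1(1)=s_0+e^{-s_0}$ for all $v\ge0$.

**Step 4. General instances.** Take $s_0=\min\{\beta,\frac14\}$, so that $f_1\le\frac14+e^{-1/4}$. If $\beta\le\frac14$, then $s_1=s_0$ and $f_0\le f_1$. Otherwise,

$$f_0(v)=\tfrac14+\big(1+\beta(v-2)\big)e^{-v/4},$$

which is affine in $\beta\in[\frac14,\frac12]$. At $\beta=\frac14$, its maximum over $v$ is $\frac14+e^{-1/2}<1$. At $\beta=\frac12$, its maximum is $\frac14+2/e<1$. The first claim now follows from (9) and (10).

**Step 5. One-good-arm instances.** Take $s_0=0$, so that $f_1\le1$, and assume $\mathcal E$. If $*\in\mathcal B$, then $\Gamma=0$ and $b_{\rm tot}\le(s_1+\eta)\Lambda D\le(1+o(1))\Lambda D$.

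Otherwise $\mathcal B$ contains a suboptimal arm. All suboptimal arms have the same means, so each satisfies $\mu_k^{(m)}\le p_m+\eta\varepsilon$. By Lemma B.1(d), none of them is flagged. Hence $s=s_1$, and (10) holds with $f_1$ alone. In both cases, (9) gives the second claim. ∎
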